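# A Lyapunov Exponent Criterion for the Steady-State Innovations Problem, Applied to a Class of Nonlinear Oscillators Observed in Low Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Kushner-Stratonovich (KS) filtering equation is driven by the innovation. On a finite time interval, the innovation determines the measurements whenever the signal has finite mean energy and is independent of the measurement noise. We show that this equivalence can fail in steady state for smooth, exponentially ergodic diffusions, and we give a criterion for it. The models are stable linear systems of any order, forced by white noise and perturbed by a smooth, compactly supported force that is a gradient in the directly forced variables. All displacements are measured. Let $\lambda$ be the top Lyapunov exponent of the signal, and let the measurement noise be sufficiently low. If $\lambda<0$, the past of the innovation determines the past of the measurements. If $\lambda>0$, the conditional law of the filtered estimate given the entire innovation path has no atoms. In both cases, the present estimate is the only information that the past of the innovation can lack. Failure is proved for a truncated hardening Duffing oscillator with one displacement sensor, and for a reversible diffusion in six dimensions.

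## 1. Introduction

Consider a hidden diffusion and its noisy measurement,

$$dX_t=b(X_t)\,dt+f\,dB_t, \tag{1.1}$$

$$dY_t=h(X_t)\,dt+dW_t, \tag{1.2}$$

where $B$ and $W$ are standard Brownian motions and $W$ is independent of $X$. We work in steady state, so that $t$ ranges over $\mathbb R$ and $X$ is stationary. Let $\mathcal F^Y_t$ be generated by the increments of $Y$ up to time $t$. All $\sigma$-algebras are completed. The filter $\pi_t(\phi)=E[\phi(X_t)\mid\mathcal F^Y_t]$ solves the KS equation, whose driving noise is the innovation

$$dI_t=dY_t-\pi_t(h)\,dt. \tag{1.3}$$

This is an $\mathcal F^Y_t$-Brownian motion. Its increments generate a filtration $\mathcal F^I_t\subset\mathcal F^Y_t$, and the innovations problem of Frost and Kailath [2] asks whether the two filtrations coincide.

Sarkar, Chowdhury, Venugopal, Vasu and Roy [1] build a Monte Carlo filter around this structure. They regard a measurement as fully assimilated once the mismatch has been reduced to a Brownian increment, and they interpret their update as a Picard iteration for the KS equation. Their applications include nonlinear oscillators with measured displacements, and they emphasize low measurement noise. This leads to a question about the exact filter in the same setting. After a long run, does the Brownian innovation still contain the information in the record? Equivalently, is the stationary filter a function of the noise that drives its equation?

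On a finite interval the answer is known. For independent signals, equivalence was proved by Clark [4] in the bounded case and by Allinger and Mitter [5] under finite mean energy. Dependent signals are treated in [6, 7], and Üstünel [8] gives an entropy characterization. The classical counterexamples [9, 10] use a signal that depends on the past of the measurement noise.

These results do not settle the steady state, because information may enter from the infinite past. For stable linear Gaussian models it does not, since the Kalman-Bucy filter in innovation form is a stable linear system. For a sinusoid with random phase it trivially does. The substantial case is that of a nonlinear signal that forgets its own past. It is related to Wiener's problem of representing a stationary process as a one-sided function of independent noise [11]. We know of no earlier answer for nonlinear ergodic diffusions in white noise.

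We answer the question, at low noise and for $\lambda\neq0$, for the class of models described in the abstract. The innovation determines the measurements if and only if $\lambda<0$.

For finite-dimensional stochastic flows, the link between Lyapunov exponents and synchronization is classical [12-14]. It is also known that a low-noise filter stays close to the signal [15]. Positive exponents have been computed numerically for a continuously observed quantum oscillator [16]. These facts suggest the criterion, but an approximation of the filter in probability cannot prove it. The filter is infinite-dimensional, and one sufficiently strong contraction, however rare, could erase the distinction between two of its solutions. Our main step is therefore an exact reduction of the filter to an equation with short memory, with Lipschitz bounds that hold along *every* measurement path.

Several tools are borrowed. The conversion of a gradient drift into a potential is due to Beneš [17] and underlies the stability theory of [18]. The Langevin equation used for coupling is the preconditioned path sampler of [19]. Lemma 3 adapts the theory of equations with small delay [20]. Lemma 4 follows the strategy of [14], and Lemma 5 uses the non-random subspaces of Furstenberg and Kifer [21]. The instability mechanisms in the examples come from [22-24].

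Section 2 describes the models and the reduction and states the main theorem. Section 3 gives examples of both alternatives, and Section 4 concludes. The proofs are in Appendices I and II.

## 2. Methodology

*The class of models*

Let $d,q\ge1$ and $n=dq$. The state $X=(x,\dot x,\dots,x^{(d-1)})\in\mathbb R^n$ consists of a displacement $x\in\mathbb R^q$ and its derivatives. In (1.1) and (1.2) we take

$$b(z)=Az+Q\nabla\Psi(z),\qquad Q=ff^T,\qquad h(z)=\varepsilon^{-1}Hz, \tag{2.1}$$

where, in $q\times q$ blocks,

$$A=\begin{pmatrix}0&\mathrm{Id}&&\\&\ddots&\ddots&\\&&0&\mathrm{Id}\\A_1&\cdots&\cdots&A_d\end{pmatrix},\qquad f=\begin{pmatrix}0\\\vdots\\0\\f_0\end{pmatrix},\qquad H=(\mathrm{Id},0,\dots,0). \tag{2.2}$$

The parameter $\varepsilon>0$ is the measurement noise level. The standing assumption is:

**(H)** The eigenvalues of $A$ have negative real parts, $f_0$ is invertible, and $\Psi\in C_c^\infty(\mathbb R^n)$.

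The nonlinearity need not be small. For $d=1$ the whole state is measured. For $d=2$ we have a mechanical system with measured displacements and hidden velocities $v$. Any smooth force $F_0(x)$ can then be reproduced on a prescribed bounded region, by taking $\Psi$ to be $v\cdot(f_0f_0^T)^{-1}F_0(x)$ times a cutoff.

Under (H), the signal has a quadratic Lyapunov function. By Girsanov's theorem, its transition laws are equivalent to nondegenerate Gaussian laws. The standard Harris theory [25] gives a unique invariant law $\bar\pi$ and exponential convergence to it in total variation. The law $\bar\pi$ is equivalent to Lebesgue measure and has all moments.

*The tangent dynamics*

Let $\varphi_t$ be the stochastic flow of (1.1). Its top Lyapunov exponent is the constant

$$\lambda=\lim_{t\to\infty}t^{-1}\log\|D\varphi_t(X_0)\|. \tag{2.3}$$

It does not involve the measurements.

The signal and the direction $\theta$ of a tangent vector form a Markov process on $\mathbb R^n\times S^{n-1}$, which we call the *tangent process*. The *growth rate* of an invariant law $\nu$ of this process is $\int\langle\theta,Db(z)\theta\rangle\,d\nu$. It equals $t^{-1}E\log|D\varphi_t(X_0)\theta_0|$ for every $t>0$, so it is at most $\lambda$.

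*Reduction of the filter*

Let $P$ be the positive definite, stabilizing solution of

$$AP+PA^T+Q-\varepsilon^{-2}PH^THP=0. \tag{2.4}$$

Put $K=\varepsilon^{-1}PH^T$ and $F=A-\varepsilon^{-1}KH$. We apply this *linear* Kalman-Bucy filter to the nonlinear data:

$$m_t=\int_{-\infty}^te^{F(t-s)}K\,dY_s. \tag{2.5}$$

Since $K$ is injective, $m$ generates the filtration $\mathcal F^Y_t$.

Write $m^t=(m_{t+s})_{s\le0}$ for the past of $m$, and $\hat X_t=E[X_t\mid\mathcal F^Y_t]$ for the KS estimate. Lemma 2 establishes the exact identities

$$\hat X_t=m_t+\mathcal D(m^t),\qquad dm_t=\big[b(m_t)+\mathcal R(m^t)\big]dt+K\,dI_t. \tag{2.6}$$

The functionals $\mathcal D$ and $\mathcal R$ have exponentially fading memory. As $\varepsilon\to0$, their suprema and global Lipschitz constants tend to zero, and $KK^T\to Q$. Thus the innovation acts on the filter nearly as the process noise acts on the signal.

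***Theorem 1***:

*Consider the stationary model (1.1), (1.2), (2.1), (2.2) under (H). There is $\varepsilon_0>0$, depending on $A,f,\Psi$, such that the following hold for all $0<\varepsilon<\varepsilon_0$ and $t\in\mathbb R$.*

*(a) $\mathcal F^Y_t=\mathcal F^I_t\vee\sigma(\hat X_t)$.*

*(b) If $\lambda<0$, then $\mathcal F^Y_t=\mathcal F^I_t$.*

*(c) If $\lambda>0$, the conditional law of $\hat X_t$ given $\mathcal F^I_\infty$ almost surely has no atoms. In particular, $\mathcal F^Y_t\neq\mathcal F^I_t$. Moreover, there are constants $C_1,C_2>0$, independent of $\varepsilon$, such that*

$$E\big|X_t-E[X_t\mid\mathcal F^I_\infty]\big|^2\ge C_1,\qquad E|X_t-\hat X_t|^2\le C_2\,\varepsilon^{1/d}. \tag{2.7}$$

Appendix I contains the proof. In case (c), the stationary solution of the KS equation is not a function of its driving Brownian motion. No countably valued side information can make it one. By (a), the $n$ real numbers $\hat X_t$ are enough.

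## 3. Illustrations

By Theorem 1, it remains only to find the sign of $\lambda$. Fix a smooth, even, compactly supported function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$. The two propositions below are proved in Appendix II.

### 3.1 Example 1: A Truncated Hardening Duffing Oscillator

Put $\chi_1(s)=(s\chi(s))'$ and consider

$$\ddot x+c\dot x+x+x^3\chi(x/L)\,\chi_1(\dot x/R)=\sqrt{2c}\,\dot B,\qquad dY=\varepsilon^{-1}x\,dt+dW. \tag{3.1}$$

On the region $|x|\le L$, $|\dot x|\le R$, this is the hardening Duffing oscillator of [1], suitably scaled and without the harmonic load. It satisfies (H) with $d=2$, $q=1$ and

$$\Psi(x,v)=-(2c)^{-1}x^3\chi(x/L)\,v\,\chi(v/R).$$

*Proposition 1:* *For every $L>0$ there is $c_0>0$ such that, for each $c\in(0,c_0)$ and all sufficiently large $R$, the oscillator (3.1) has $\lambda>0$.*

At low noise, therefore, the scalar measurement locates the state accurately, while its innovation leaves an uncertainty that does not vanish with $\varepsilon$. The instability arises because the period depends on the energy, as in the work of Baxendale and Goukasian [22].

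### 3.2 Example 2: A Reversible Diffusion

Let $\mathcal K$ be the set of the 32 vectors $k\in\{-1,1\}^6$ with $k_1=1$, and put $U(z)=\sum_{k\in\mathcal K}\cos(k\cdot z)$. Take $d=1$, $q=6$, $f=\mathrm{Id}$ and

$$b(z)=\nabla\Big(-\tfrac{\alpha}{2}|z|^2+\delta\,\chi(\alpha|z|)\,U(z)\Big). \tag{3.2}$$

*Proposition 2:* *For every sufficiently small $\delta>0$, and then for all sufficiently small $\alpha>0$, the drift (3.2) has $\lambda>0$.*

Thus reversibility, uniform ellipticity and measurement of the entire state do not together guarantee equivalence. The role of the dimension parallels that in Le Jan's isotropic potential flows [24].

### 3.3 Example 3: A Scalar State

For $n=1$, the invariant density is proportional to $\exp(2f_0^{-2}\int b)$. Integration by parts gives

$$\lambda=E\,b'(X_0)=-2f_0^{-2}E\,b(X_0)^2<0.$$

Equivalence therefore holds at low noise for every scalar model satisfying (H), however many wells it has. Example 1 has the smallest state dimension in which alternative (c) can occur.

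## 4. Conclusions

The classical equivalence of innovations and measurements does not extend to the steady state, even for a smooth, exponentially ergodic signal independent of the noise. Under (H), at low measurement noise and for $\lambda\ne0$, it holds exactly when the signal dynamics are stable in the sense that $\lambda<0$.

Filters that read the measurements directly, such as that of [1], are not obstructed by this result. What fails when $\lambda>0$ is the identification of the information in the record with its Brownian innovation. The state of the filter carries a part of the record that the innovation never reveals.

The case $\lambda=0$, high measurement noise and the untruncated Duffing force are not covered. The truncation and the gradient structure are needed for the uniform bounds of Lemma 2.

## Appendix I

**Proof of Theorem 1**

Put $\tau=\varepsilon^{1/d}$. The constants $C,\kappa>0$ depend only on $A,f,\Psi$, and $\varepsilon$ is always sufficiently small. Fix $\gamma=1+\sup\|Db\|$. Let $\mathcal C$ be the Banach space of continuous paths $y:(-\infty,0]\to\mathbb R^n$ such that $e^{\gamma s}y_s\to0$ as $s\to-\infty$, with the norm

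$$\|y\|=\sup_{s\le0}e^{\gamma s}|y_s|.$$

Stationarity and the moment bounds give $m^t\in\mathcal C$ almost surely.

We use Echeverría's theorem [26, Theorem 4.9.17] in the following form. Suppose a non-explosive diffusion has smooth coefficients and generator $\mathcal A$. If a probability measure $\nu$ satisfies $\int\mathcal A\phi\,d\nu=0$ for all $\phi\in C_c^\infty$, then $\nu$ is invariant.

*The reduced equation*

For $u\ge0$, define $M(u)=\varepsilon^{-1}Pe^{F^Tu}H^T$, so that $M(0)=K$. For $s\le u\le0$, define

$$\Gamma(s,u)=\Gamma(u,s)^T=Pe^{F^T(u-s)}-\int_u^0M(r-s)M(r-u)^T\,dr. \tag{A1}$$

*Lemma 1:*

*The matrix $K$ and its left inverse $K^+=(K^TK)^{-1}K^T$ are bounded uniformly in $\varepsilon$, and $\|KK^T-Q\|\le C\tau$. Moreover,*

$$\|M(u)\|+\tau\|M'(u)\|\le Ce^{-\kappa u/\tau},\qquad\|\Gamma(s,u)\|\le C\tau e^{-\kappa|s-u|/\tau}, \tag{A2}$$

*and $E|X_t-m_t|^2\le C\tau$.*

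*Proof:*

Let $\Lambda=\mathrm{diag}(\tau^{d-1}\mathrm{Id},\dots,\tau\,\mathrm{Id},\mathrm{Id})$. Write $P=\tau\Lambda\tilde P\Lambda$ and $\tilde A=\tau\Lambda^{-1}A\Lambda$. Then (2.4) becomes

$$\tilde A\tilde P+\tilde P\tilde A^T+Q-\tilde PH^TH\tilde P=0.$$

As $\tau\to0$, the matrix $\tilde A$ tends to the block shift, which is controllable through $f$ and observable through $H$. The stabilizing solution of the Riccati equation depends continuously on the coefficients there [27]. Hence $\tilde P$ is bounded, and $\tilde F=\tilde A-\tilde PH^TH$ satisfies $\|e^{\tilde Fu}\|\le Ce^{-\kappa u}$.

Since $F=\tau^{-1}\Lambda\tilde F\Lambda^{-1}$, we have

$$Pe^{F^Tu}=\tau\Lambda\tilde Pe^{\tilde F^Tu/\tau}\Lambda,\qquad M(u)=\Lambda\tilde Pe^{\tilde F^Tu/\tau}H^T,\qquad e^{Fu}Q=\Lambda e^{\tilde Fu/\tau}Q.$$

The first two identities give (A2). By (2.4), $KK^T-Q=AP+PA^T=O(\tau)$. The eigenvalues of $K^TK$ therefore tend to those of $f_0^Tf_0$, which bounds $K$ and $K^+$.

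Finally,

$$d(X-m)=F(X-m)\,dt+Q\nabla\Psi(X)\,dt+f\,dB-K\,dW.$$

The noise terms contribute a Gaussian vector of covariance $P=O(\tau)$. By the third identity, the term in $\nabla\Psi$ contributes a vector of length at most $C\tau$. □

*Lemma 2:*

*There are functionals $\mathcal D,\mathcal R:\mathcal C\to\mathbb R^n$ for which (2.6) holds. Their suprema and Lipschitz constants are at most $\eta:=C\sqrt\tau$. They are related by*

$$\mathcal R(y)=\varepsilon^{-1}KH\mathcal D(y)-Q\nabla\Psi(y_0). \tag{A3}$$

*Proof:*

**Step 1: a finite horizon.** For $y\in\mathcal C$, define

$$(\mathcal Sy)_s=y_s+\int_s^0M(u-s)K^+(dy_u-Ay_u\,du),$$

where the integral is understood through integration by parts. Then $(\mathcal Sy)_0=y_0$, and (A2) gives $\|\mathcal Sy\|\le C\|y\|$.

Consider first the linear model $\Psi=0$, started at time $-T$ with law $N(0,P)$. Its Kalman-Bucy filter $m^{(T)}$ starts at zero and has constant covariance $P$. Extend $m^{(T)}$ by zero to earlier times. By the linear smoothing formula [3], the signal on $[-T,0]$, conditioned on the measurements, has the law of $\mathcal Sm^{(T)}+Z$. Here $Z$ is a centered Gaussian process with covariance $\Gamma$.

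Now let $X^{(T)}$ solve the nonlinear equation, with initial law proportional to $e^\Psi N(0,P)$ at time $-T$. By Girsanov's theorem and Itô's formula, its path law has density proportional to $e^{\Phi_T}$ relative to the linear model, where

$$\Phi_T(\zeta)=\Psi(\zeta_0)-\int_{-T}^0V(\zeta_s)\,ds,\qquad V(z)=Az\cdot\nabla\Psi+\tfrac12\operatorname{tr}(QD^2\Psi)+\tfrac12|f^T\nabla\Psi|^2.$$

Note that $V\in C_c^\infty$. By Bayes' formula, the conditional mean of $X^{(T)}_0$ is $m^{(T)}_0+\mathcal D_T(m^{(T)})$, where $m^{(T)}$ is computed from the measurements of $X^{(T)}$ and

$$\mathcal D_T(y)=\frac{E\big[Z_0\,e^{\Phi_T(\mathcal Sy+Z)}\big]}{E\big[e^{\Phi_T(\mathcal Sy+Z)}\big]}. \tag{A4}$$

**Step 2: uniform bounds.** Replace the integral in $\Phi_T$ by a Riemann sum over a grid $\{s_j\}$ that contains $0$ and has mesh $\varsigma\le\tau$. The bounds below do not depend on the grid, so they pass to (A4) by dominated convergence. Define

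$$G(\zeta)_{s_i}=\Gamma(s_i,0)\nabla\Psi(\zeta_0)-\varsigma\sum_j\Gamma(s_i,s_j)\nabla V(\zeta_{s_j}).$$

Assume $\kappa/\tau\ge2\gamma$. By (A2), every component of $G$ is bounded by $C\tau$, and $G$ has Lipschitz constant $C\tau\le\frac12$ in the weighted norm.

The tilted law of $\mathcal Sy+Z$ on the grid is invariant for the Langevin equation

$$d\zeta=(\mathcal Sy-\zeta+G(\zeta))\,d\vartheta+(2\Gamma)^{1/2}d\mathcal W_\vartheta,$$

where $\vartheta$ is an auxiliary time and $\mathcal W$ is a Brownian motion. Solutions with common noise contract, so the invariant law is unique. The stationary solution has the form $\zeta=\mathcal Sy+Z+w$. Here $Z$ now denotes the stationary Ornstein-Uhlenbeck process with marginal $N(0,\Gamma)$, and

$$w(\vartheta)=\int_{-\infty}^\vartheta e^{-(\vartheta-\vartheta')}G(\zeta(\vartheta'))\,d\vartheta'. \tag{A5}$$

Use the same $Z$ for two paths $y,y'$. Taking suprema over $\vartheta$ in (A5) gives the deterministic bounds

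$$|w_{s_i}|\le C\tau,\qquad\|w-w'\|\le C\tau\|y-y'\|,\qquad\|\zeta-\zeta'\|\le C\|y-y'\|. \tag{A6}$$

Since $\mathcal D_T(y)=Ew_0$, this proves the required bounds for $\mathcal D_T$.

Equation (A5) also gives $\mathcal D_T(y)=E\,G(\zeta)_0$. By (A1), $\varepsilon^{-1}H\Gamma(0,s)=M(-s)^T$. Therefore

$$\varepsilon^{-1}KH\mathcal D_T(y)=KK^TE\nabla\Psi(y_0+Z_0+w_0)-\varsigma\sum_jKM(-s_j)^TE\nabla V(\zeta_{s_j}).$$

By (A2) and (A6), the sum has supremum and Lipschitz constant at most $C\tau$. For the first term, note that $z\mapsto\nabla\Psi(z+a)-\nabla\Psi(z)$ has supremum and Lipschitz constant at most $C|a|$. Also $E|Z_0+w_0|\le C\sqrt\tau$ and $|w_0-w'_0|\le C\tau\|y-y'\|$. Since $KK^T=Q+O(\tau)$, the functional (A3) formed with $\mathcal D_T$ satisfies the required bounds.

**Step 3: the infinite past.** Adding the terms with $s_j<-T$ changes $G$ by at most $Ce^{-\gamma T}$ in the weighted norm. By (A5), it changes $w$ by at most twice as much. Hence $\mathcal D_T$ converges uniformly to a functional $\mathcal D$ with the stated bounds.

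Couple $X^{(T)}$ with the stationary signal $X$ so that they agree on $[-T/2,0]$ with probability tending to one, and use the same $W$ for both. On that event, $m^{(T)}-m$ solves $\dot y=Fy$ on $[-T/2,0]$. For fixed $\varepsilon$, the suprema of all these processes over unit intervals have uniformly bounded second moments. Hence $\|m^{(T)}-m^0\|\to0$ in probability.

Let $\Theta$ be a bounded function of the measurement increments on a fixed interval $[-S,0]$. The orthogonality relation from Step 1 passes to the limit and gives

$$E\big[(X_0-m_0-\mathcal D(m^0))\,\Theta\big]=0.$$

This proves the first identity in (2.6). The second follows from

$$dm=Am\,dt+\varepsilon^{-1}KH(\hat X-m)\,dt+K\,dI. \qquad\square$$

From now on $\eta\le\frac12$. Equation (2.6) has additive noise and a Lipschitz drift. For every continuous $I$, each past in $\mathcal C$ therefore has a unique continuation.

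Let $m,m'$ be two solutions with the same $I$, and put $\Delta=m'-m$. We call the pair *aligned* at time $t$ if $|\Delta_t|=\|\Delta^t\|>0$.

*Lemma 3:*

*Suppose the pair solves (2.6) from time $t_0$ onwards.*

*(i) If it is aligned at some $t_1\ge t_0$, it stays aligned, and $|\Delta_t|\ge e^{-(\gamma-1/2)(t-t_1)}|\Delta_{t_1}|$ for $t\ge t_1$.*

*(ii) If it is aligned at no time $t\ge t_0$, then $|\Delta_t|\le e^{-\gamma(t-t_0)}\|\Delta^{t_0}\|$.*

*(iii) If it solves (2.6) from time $-\infty$, then either $\Delta\equiv0$ or it is aligned at every time.*

*Proof:*

We have $|\dot\Delta_t|\le(\gamma-\frac12)\|\Delta^t\|$. Put $a_t=e^{\gamma t}|\Delta_t|$ and $a_t^*=\sup_{s\le t}a_s$. Alignment means that $a_t=a^*_t>0$. Wherever $a_t>0$,

$$\dot a_t\ge\gamma a_t-(\gamma-\tfrac12)a_t^*.$$

The right side is positive when $a_t/a_t^*$ is close to one. So once $a=a^*>0$, the function $a$ increases forever, and $\dot a\ge a/2$. This proves (i).

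If $a_t^*>a_{t_0}^*$, the supremum is attained at a time of alignment after $t_0$. This proves (ii).

In case (iii), $a_s\to0$ as $s\to-\infty$. A positive $a_t^*$ is therefore attained at some $t_1\le t$, and (i) gives alignment at $t$. If $a_t^*=0$ for some $t$, uniqueness gives $\Delta\equiv0$. □

By Lemma 2, an aligned pair satisfies

$$|\hat X'_t-\hat X_t|\ge\tfrac12|\Delta_t|. \tag{A7}$$

*Two properties of the signal flow*

The flow $\varphi_t(z,\omega)$ is defined for every continuous forcing path $\omega$ and is smooth in $(z,\omega)$. Any state can be steered to any other in unit time: choose a smooth displacement with the prescribed derivatives at both ends, and read $\omega$ off the equation. The same argument applies to the linearized equation. Thus the derivative of $\omega\mapsto\varphi_1(z,\omega)$ along smooth directions is onto.

*Lemma 4:*

*If $\lambda<0$, every invariant probability of the two-point motion $(\varphi_tz,\varphi_tz')$ is carried by the diagonal.*

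*Proof:*

Choose $t_1$ with $E\log\|D\varphi_{t_1}(X_0)\|<0$. Both $D^2\varphi_{t_1}$ and $(D\varphi_{t_1})^{-1}$ have deterministic bounds. Hence the Lipschitz constant of $\varphi_{t_1}$ on a sufficiently small ball around $X_0$ also has negative mean logarithm. By the ergodic theorem, products of these constants along the trajectory tend to zero. So a ball of random positive radius around $X_0$ shrinks to a point. By Fubini's theorem, some fixed open ball $O$ shrinks to a point with positive probability.

Under a constant force $\dot\omega=a$, every trajectory eventually stays within a distance of $z_a=-A^{-1}fa$ that is independent of $a$. For large $|a|$, this neighborhood misses the support of $\Psi$, so all trajectories converge to $z_a$. Follow this force by a fixed control that steers $z_a$ into $O$. This brings any given pair of points into $O$.

Wiener measure has full support, so every pair satisfies $|\varphi_tz-\varphi_tz'|\to0$ with positive probability. This is impossible for a stationary pair off the diagonal. □

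*Lemma 5:*

*If $\lambda>0$, every invariant law of the tangent process has growth rate $\lambda$.*

*Proof:*

Otherwise some ergodic invariant law has growth rate $\lambda'<\lambda$. Define the measurable field of subspaces

$$\mathcal V(z)=\Big\{\psi:\ \limsup_{t\to\infty}t^{-1}\log|D\varphi_t(z)\psi|\le\lambda'\ \text{almost surely}\Big\}.$$

For almost every $z$, this subspace is nonzero by the ergodic theorem, and it is proper by (2.3). The Markov property gives $D\varphi_t(z)\mathcal V(z)\subset\mathcal V(\varphi_tz)$ almost surely. By ergodicity, $\dim\mathcal V$ is almost everywhere constant. Thus $n\ge2$, and for almost every $z$,

$$D\varphi_t(z)\mathcal V(z)=\mathcal V(\varphi_tz)\quad\text{almost surely}. \tag{A8}$$

We first show that $\mathcal V$ has a smooth version. Fix $z$ for which (A8) holds at $t=1$. Any point $z_1$ can be written as $\varphi_1(z,\omega_0)$. Choose $n$ smooth directions $e_i$ on whose span the derivative in $\omega$ at $\omega_0$ is invertible. By the Cameron-Martin and Fubini theorems, there is $\omega'$ arbitrarily close to $\omega_0$ such that (A8) holds at $\omega'+\sum a_ie_i$ for almost every $a\in\mathbb R^n$. The map $a\mapsto\varphi_1(z,\omega'+\sum a_ie_i)$ is a local diffeomorphism onto a neighborhood of $z_1$, and the left side of (A8) is smooth in $a$. So $\mathcal V$ agrees almost everywhere near $z_1$ with a smooth field. These local fields patch together, and by continuity the resulting field satisfies (A8) for all $z,t,\omega$.

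We next show that $\mathcal V$ is constant. Impulsive forcing over a time $t\to0$ gives $\mathcal V(z+fa)=\mathcal V(z)$ for all $a\in\mathbb R^q$. Outside a closed ball containing the support of $\Psi$, zero forcing gives $\mathcal V(e^{At}z)=e^{At}\mathcal V(z)$ for small $t$. Combining these identities, we find

$$\mathcal V(z+e^{-At}fa)=\mathcal V(z)$$

outside the ball, for small $t$ and $a$. The vectors $e^{-At}fa$ span $\mathbb R^n$, so $\mathcal V$ is constant on the connected exterior of the ball. A translation by $fa$ takes any point there. Hence $\mathcal V$ is constant everywhere.

Differentiating (A8) gives $Db(z)\mathcal V\subset\mathcal V$ for all $z$, and in particular $A\mathcal V\subset\mathcal V$. The class of $Q\nabla\Psi$ modulo $\mathcal V$ is therefore constant along $\mathcal V$. It has compact support, so it vanishes. The cocycle induced on $\mathbb R^n/\mathcal V$ is thus the one induced by $e^{At}$, and its exponents are negative.

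The top exponent of a block triangular cocycle is the larger of those of its diagonal blocks. So $\lambda\le\max(\lambda',0)$, which is a contradiction. □

*Proof of part (a)*

Take two copies of $m^t$ that are conditionally independent given $\mathcal F^I_t\vee\sigma(\hat X_t)$. They solve (2.6) with the same innovation and have the same $\hat X_t$. By Lemma 3(iii) and (A7), they coincide. Hence $m^t$ is measurable with respect to that $\sigma$-algebra. Since $m^t$ generates $\mathcal F^Y_t$, part (a) follows.

*Two filters with a common innovation*

Write a pair of points as $(z,z+r\theta)$, with $|\theta|=1$ and $r\ge0$. Put

$$J=\int_0^1Db(z+sr\theta)\,ds,\qquad g=\langle\theta,J\theta\rangle.$$

In these coordinates, the two-point motion of the signal has generator

$$\mathcal A=\tfrac12\operatorname{tr}(QD_z^2)+b\cdot\nabla_z+(J\theta-g\theta)\cdot\nabla_\theta+gr\,\partial_r.$$

Its restriction $\mathcal A_0$ to $\{r=0\}$ generates the tangent process. Write $g_0$ for the restriction of $g$.

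For an aligned pair of solutions of (2.6), write $\Delta_t=r_t\theta_t$. Alignment gives $|\dot\Delta_t-J\Delta_t|\le\eta r_t$. When $I$ is a Brownian motion, it follows that, for $\phi\in C_c^\infty$,

$$d\phi(m_t,\theta_t,r_t)=\big(\mathcal A\phi+O_\phi(\eta)\big)dt+d(\text{martingale}),\qquad\frac{d}{dt}\log r_t=g+O(\eta). \tag{A9}$$

Let $m,m'$ be two copies of the process (2.5) that are conditionally independent given $\mathcal F^I_\infty$. We call this the *stationary pair*. Future increments of $I$ are independent of $\mathcal F^Y_t$, so the conditional law of $m^t$ given $\mathcal F^I_\infty$ depends only on $\mathcal F^I_t$. Hence $I$ is a Brownian motion in the joint filtration of the pair.

Put $p_\varepsilon=\Pr(m\equiv m')$. By Lemma 3(iii) and (A7), we also have $p_\varepsilon=\Pr(\hat X_0=\hat X'_0)$. Consequently:

- $p_\varepsilon=1$ implies $\mathcal F^Y_t=\mathcal F^I_t$.
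- $p_\varepsilon=0$ implies that the conditional law in (c) has no atoms.

*Lemma 6:*

*Suppose $p_\varepsilon<1$ along a sequence $\varepsilon\to0$. Then the laws of $(m_0,\theta_0,r_0)$, conditioned on $\{m\not\equiv m'\}$, have a subsequential limit $\nu$. It is invariant for $\mathcal A$ and satisfies $\int g\,d\nu=0$.*

*Proof:*

The conditioning event is shift invariant. By Lemma 3(iii), it belongs to the joint filtration at every time. The conditioned pair is therefore stationary and aligned, and $I$ remains a Brownian motion.

Each component equals $\int_{-\infty}^te^{A(t-s)}K\,dI_s$ plus a uniformly bounded term, which gives tightness. The increment $\log r_1-\log r_0$ is bounded and is an increment of a stationary process, so it has mean zero. Take expectations in (A9), let $\varepsilon\to0$, and apply Echeverría's theorem. □

*Proof of part (b)*

Let $\lambda<0$, and suppose that $p_\varepsilon<1$ along a sequence $\varepsilon\to0$. By Lemma 4, the law $\nu$ of Lemma 6 is carried by $\{r=0\}$. It is then invariant for the tangent process, so $0=\int g\,d\nu\le\lambda<0$. This contradiction proves (b).

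*Proof of part (c)*

Let $\lambda>0$, and suppose that $p_\varepsilon>0$ along a sequence $\varepsilon\to0$.

**Step 1: independent pasts.** Fix $\varepsilon$ in this sequence. We now let $m,m'$ have independent pasts at time $0$, each with the stationary law. Continue them by (2.6) with a common Brownian motion $I$, independent of both pasts. Each component then has the stationary law.

The variables $m_t,m'_t$ are conditionally independent given the increments of $I$ on $[0,t]$. Their joint law is $E[\mu_t\otimes\mu_t]$, where $\mu_t$ is the conditional law of the stationary $m_0$ given the innovation increments on $[-t,0]$. By martingale convergence, this joint law tends to the time-zero law of the stationary pair. Hence

$$\liminf_{t\to\infty}\Pr(|\Delta_t|<a)\ge p_\varepsilon\qquad\text{for every }a>0. \tag{A10}$$

**Step 2: the first alignment time $t_*\ge0$ is almost surely finite.** Condition on $m$ and on the future of $I$. Let $\mathcal N\subset\mathcal C$ be the Borel set of pasts whose continuations differ from $m_t$ by $O(e^{-\gamma t})$. By Lemma 3(ii), it suffices to show that the past of $m'$ almost surely avoids $\mathcal N$.

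Fix a unit vector $e\in\mathbb R^q$. Define

$$\ell_s=\int_{-s_0}^se^{A(s-u)}Ke\,du\quad(-s_0\le s\le0),\qquad\ell_s=0\quad(s\le-s_0),$$

with $s_0>0$ so small that $|\ell_s|$ is nondecreasing. Two pasts that differ by a nonzero multiple of $\ell$ are aligned at time $0$. By Lemma 3(i), they cannot both belong to $\mathcal N$. Thus each line parallel to $\ell$ meets $\mathcal N$ at most once.

By (A3), the drift in (2.6) differs from $Am_t$ by a bounded vector in the range of $K$. Given the path of $m'$ up to time $-s_0$, Girsanov's theorem makes its law on $[-s_0,0]$ absolutely continuous with respect to that of $dy=Ay\,dt+K\,d\beta$, where $\beta$ is a Brownian motion. Under the latter law, $y=y^\perp+a\ell$, where

$$a=e\cdot(\beta_0-\beta_{-s_0})/s_0$$

is a nondegenerate Gaussian variable independent of $y^\perp$. By Fubini's theorem, $\mathcal N$ has probability zero.

**Step 3: occupation measures near the diagonal.** Choose a smooth function $\varpi:\mathbb R\to[0,1]$ that equals one on $(-\infty,-2]$ and zero on $[-1,\infty)$. Put $\varpi_j(r)=\varpi(j^{-1}\log r)$, and define

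$$\nu_{j,T}(\phi)=\frac1T\,E\int_{t_*\wedge T}^T\varpi_j(r_t)\,\phi(m_t,\theta_t)\,dt.$$

By (A10) and Step 2, $\nu_{j,T}(1)\ge p_\varepsilon/2$ for each $j$ and all large $T$.

The time derivative of $\varpi_j(r_t)$ is $O(1/j)$. On the support of $\varpi_j$, we have $J=Db(m_t)+O(e^{-j})$. Applying Itô's formula to $\varpi_j\phi$, with $\phi\in C_c^\infty$, gives

$$|\nu_{j,T}(\mathcal A_0\phi)|\le C_\phi\big(\eta\,\nu_{j,T}(1)+j^{-1}+T^{-1}\big). \tag{A11}$$

Apply it also with $\phi(z)=z^T\Sigma z$, where $A^T\Sigma+\Sigma A=-\mathrm{Id}$. Stationarity gives $E\sup_{0\le t\le T}|m_t|^2=o(T)$, and so

$$\nu_{j,T}(|z|^2)\le C\big(\nu_{j,T}(1)+j^{-1}\big)+o_T(1). \tag{A12}$$

Finally, the function $\Xi(r)=\int_1^r\varpi_j(s)\,ds/s$ is nonpositive. By (A9), $\frac d{dt}\Xi(r_t)=\varpi_j(r_t)(g+O(\eta))$. The integral of this derivative over $[t_*\wedge T,T]$ is at most $\min(CT,|\Xi(r_{t_*})|)$. Dominated convergence gives

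$$\nu_{j,T}(g_0)\le C\big(\eta\,\nu_{j,T}(1)+j^{-1}\big)+o_T(1). \tag{A13}$$

For each $\varepsilon$, choose $j$ and then $T$ so large that $j^{-1}$, $T^{-1}$ and the $o_T(1)$ terms are at most $\eta p_\varepsilon$. Normalize $\nu_{j,T}$ to a probability measure. These measures are tight by (A12). By (A11), any limit as $\varepsilon\to0$ is invariant for the tangent process. By (A13), its growth rate is at most zero. This contradicts Lemma 5, so $p_\varepsilon=0$ for all small $\varepsilon$.

**Step 4: the bounds (2.7).** Return to the stationary pair. If $E|\Delta_0|^2\to0$ along a sequence $\varepsilon\to0$, Lemma 6 yields an invariant law of the tangent process with growth rate zero. This again contradicts Lemma 5. By (A7),

$$E\big|\hat X_0-E[\hat X_0\mid\mathcal F^I_\infty]\big|^2=\tfrac12E|\hat X_0-\hat X_0'|^2\ge\tfrac18E|\Delta_0|^2,$$

and the right side stays bounded away from zero. Lemma 1 gives $E|X_0-\hat X_0|^2\le E|X_0-m_0|^2\le C\tau$. This is the second bound in (2.7), and the triangle inequality in $L^2$ gives the first. □

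## Appendix II

**Proof of Proposition 1**

We first omit the factor $\chi_1(\dot x/R)$. We show that, for small $c$, every invariant law of the tangent process has positive growth rate. The rescaling is that of [22, 23].

We use the following result of Pinsky and Wihstutz [23]. If $a\sigma\neq0$, the system

$$d\xi_1=a\,\xi_2\,dt,\qquad d\xi_2=\sigma\,\xi_1\,dB \tag{B1}$$

has a unique invariant law on the projective line, and its growth rate is a positive multiple of $|a\sigma|^{2/3}$. If $a=0$ and $\sigma\ne0$, the only invariant law is the point $\xi_1=0$, whose growth rate is zero.

*A moving frame*

Let $U(0)=0$ and $U'(x)=x+x^3\chi(x/L)$. Write $z=(x,v)$, and put

$$\mathcal E=\tfrac12v^2+U(x),\qquad\rho^2=v^2+U'(x)^2,\qquad\mu=c^{1/3}.$$

For every $c$, the invariant density of $z$ is proportional to $e^{-\mathcal E}$. Each positive energy level is a single periodic orbit of the undamped, unforced oscillator.

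A tangent vector $\psi=(u,w)$ satisfies $\dot u=w$ and $\dot w=-U''u-cw$. Away from $z=0$, define

$$\xi_1=(vu-U'w)/\rho^2,\qquad\xi_2=(U'u+vw)/\mu.$$

Then $w=-U'\xi_1+\mu v\xi_2/\rho^2$, and Itô's formula gives

$$d\xi_2=\sqrt{2\mu}\,w\,dB-2\mu^2vw\,dt. \tag{B2}$$

Along the undamped, unforced motion, direct differentiation gives

$$\dot\xi_1=\mu S\xi_2,\qquad S=\frac{(U''-1)(U'^2-v^2)}{\rho^4},\qquad\frac{d}{dt}\rho^2=2vU'(U''-1). \tag{B3}$$

The function $S$ is bounded, since $|U''-1|\le Cx^2\le C\rho^2$.

We measure tangent vectors by the quadratic form

$$N=\frac{2\mathcal E}{\rho^2}|\psi|^2+\xi_2^2=2\mathcal E\xi_1^2+\xi_2^2+\frac{2\mu^2\mathcal E}{\rho^4}\xi_2^2.$$

The factor $2\mathcal E/\rho^2=1+(2U-U'^2)/\rho^2$ is bounded above and away from zero. Since $2U-U'^2$ is bounded and is $O(x^4)$, the factor is $C^1$ and has bounded first and second $v$-derivatives. Itô's formula applies to it by mollification, because $z_t$ has a density.

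By (B2) and (B3), the drift of $\frac12\log N$ is $\mu G+O(\mu^2(1+|z|))$, where

$$G=\frac{2\mathcal ES\xi_1\xi_2+w^2}{N}-\frac{2\xi_2^2w^2}{N^2},\qquad|G|\le C(1+|z|).$$

The remainder collects the damping terms, the derivative of the last term of $N$, and the Itô corrections involving $2\mathcal E/\rho^2$. The largest of these corrections has order $\sqrt{c\mu}=\mu^2$.

The function $\log(N/|\psi|^2)$ is integrable under any invariant law $\nu_c$ of the tangent process. The growth rate of $\nu_c$ is therefore

$$\mu\int G\,d\nu_c+O(\mu^2). \tag{B4}$$

*Averaging*

Regard $\nu_c$ as a law of $(z,[\xi_1:\xi_2])$. These laws are tight on the product of the punctured plane and the projective line. Let $\nu$ be a limit as $c\to0$.

On smooth functions with compact support in this space, the generator is $\mathcal L_0+\mu\mathcal L_1+O(\mu^2)$, where

$$\mathcal L_0=v\,\partial_x-U'\partial_v,\qquad\mathcal L_1=S\,\xi_2\,\partial_{\xi_1}+U'^2\xi_1^2\,\partial_{\xi_2}^2.$$

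At leading order, $\nu$ is invariant under $\mathcal L_0$. So, given $\mathcal E$ and $[\xi_1:\xi_2]$, the point $z$ is uniformly distributed in time along its orbit.

Now test with functions of $\mathcal E$ and $[\xi_1:\xi_2]$ alone, which $\mathcal L_0$ annihilates, and divide by $\mu$. For almost every energy, the conditional law of $[\xi_1:\xi_2]$ is then invariant for (B1) with

$$a=\overline S,\qquad\sigma^2=2\,\overline{U'^2}>0.$$

The bars denote time averages over the orbit.

The function $G$ converges locally uniformly to $\mathcal L_1\big[\frac12\log(2\mathcal E\xi_1^2+\xi_2^2)\big]$ and is uniformly integrable. Hence $\int G\,d\nu_c$ tends to the average, over the energy, of the growth rates of (B1). This average does not depend on the choice of $\nu_c$.

Let $\mathcal T(\mathcal E)$ be the period. An infinitesimal energy change $\mu\xi_2$ produces a time shift $-\mathcal T'(\mathcal E)\mu\xi_2$ after one period. By (B3), $\overline S=-\mathcal T'/\mathcal T$. For the hardening spring, $\mathcal T=2\pi(1-\frac34\mathcal E+O(\mathcal E^2))$ near zero. Thus $\overline S\ne0$ on an interval, and the average is positive. By (B4), every $\nu_c$ has positive growth rate once $c$ is small.

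*The velocity cutoff*

Fix such a $c$, and restore the factor $\chi_1(\dot x/R)$. For $R\ge1$, the nonlinear force and its derivative are bounded uniformly in $R$. Invariant laws of the tangent process therefore exist and are tight.

As $R\to\infty$, the coefficients eventually agree on each compact set with those treated above. By Echeverría's theorem, every limit law is invariant for that system, and the growth rates converge along the subsequence. They are thus positive for large $R$. Since $\lambda$ bounds every growth rate from above, $\lambda>0$. □

**Proof of Proposition 2**

Consider first the drift $\delta\nabla U$ on the torus $(\mathbb R/2\pi\mathbb Z)^6$. The generator of the state $z$ and a tangent vector $\psi$ is $\mathcal L=\frac12\nabla_z^2+\delta\mathcal M$, where

$$\mathcal M=-\sum_{k\in\mathcal K}\big[\sin(k\cdot z)\,k\cdot\nabla_z+\cos(k\cdot z)(k\cdot\psi)\,k\cdot\nabla_\psi\big].$$

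With $\theta=\psi/|\psi|$, define

$$\phi(z,\theta)=-\tfrac13\sum_{k\in\mathcal K}\cos(k\cdot z)(k\cdot\theta)^2.$$

Since $|k|^2=6$, we have $\mathcal L(\log|\psi|+\delta\phi)=\delta^2\mathcal M\phi$. The growth rate of an invariant law $\nu_\delta$ is therefore $\delta^2\int\mathcal M\phi\,d\nu_\delta$.

Any limit of $\nu_\delta$ as $\delta\to0$ is invariant for $\frac12\nabla_z^2$. Under it, $z$ is uniform and independent of $\theta$. The average of $\mathcal M\phi$ over $z$ is

$$\sum_{k\in\mathcal K}\Big[(k\cdot\theta)^2-\tfrac13(k\cdot\theta)^4\Big]=32\Big[1-\tfrac13\Big(3-2\sum_i\theta_i^4\Big)\Big]=\frac{64}{3}\sum_i\theta_i^4\ge\frac{32}{9}.$$

So, for small $\delta$, every invariant law of the tangent process on the torus has positive growth rate.

Fix such a $\delta$, and return to (3.2). Its invariant density is proportional to $\exp(-\alpha|z|^2+2\delta\chi(\alpha|z|)U(z))$, so $E|\alpha X_0|\le C\sqrt\alpha$. Take an invariant law of its tangent process and reduce $z$ modulo $2\pi$. As $\alpha\to0$, the effects of the confining drift and the cutoff on periodic test functions, and on the growth rate, vanish in $L^1$. Every limit is thus invariant for the torus system, and the growth rates converge along the subsequence. Hence $\lambda>0$ for small $\alpha$. □
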